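# A Berry–Esseen Theorem for Penalized Generalized Empirical Likelihood in High Dimension under Moment Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we calibrate the ridge-penalized generalized empirical likelihood (GEL) statistic when the number $d$ of constraints may exceed the sample size $n$. Issouani, Bertail, Dumont and Zetlaoui standardize it by two empirical effective dimensions. We show that this standardization can fail, and that no centering based only on the empirical second-moment matrix repairs it. We then give an explicit centering and variance, computed from a single fit, for which the Kolmogorov distance to the normal law is $O(n^{\varepsilon}(r^{-1/2}+n^{-1/2}))$, where $r$ is an effective rank. The observations are i.i.d. and all moments of their one-dimensional projections must be comparable. Neither independent components nor symmetry is needed. Two regimes are covered, both with unrestricted $d$. In the first, the effective dimension is at most $n^{1-\eta}$, the penalty may be polynomially small, and the divergence need only be smooth near the origin. In the second, the penalty is at least of order $\|\Sigma\|+\operatorname{tr}\Sigma/n$, where $\Sigma$ is the covariance matrix. This regime includes the $\chi^2$ divergence and, if observations of very small norm are rare, the Kullback, relative entropy and Hellinger divergences.

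## 1 Introduction

### 1.1 Some references on empirical likelihood in large dimension

In fixed dimension, the empirical likelihood ratio has a $\chi^2$ limit (Owen (1990) [20]), and so do its generalizations (Newey and Smith (2004) [19]). Hjort et al. (2009) [12] and Chen et al. (2009) [7] obtained normal limits for dimensions growing more slowly than $\sqrt n$. Shen and Xu (2026) [24] reached $d=o((n/\log n)^{2/3})$ for sub-Gaussian data. Penalized versions were introduced by Bartolucci (2007) [1] and by Lahiri and Mukhopadhyay (2012) [14]. The latter allow $d>n$ under specific dependence structures for the coordinates, and calibrate by subsampling.

When $d$ is proportional to $n$, most results concern quadratic statistics. Hotelling's statistic and its regularized version are treated for Gaussian data or independent components by Pan and Zhou (2011) [21], Chen et al. (2011) [6] and Li et al. (2020) [15]. Boot and Ligtenberg (2023) [3] assume reflection invariance, and Feng et al. (2026) [11] assume elliptical symmetry. Li, Pan and Zhou (2026) [16] show that skewed heavy-tailed entries can bias Hotelling's statistic.

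The closest work is Theorem 2.2 of Issouani et al. (2025) [13]. It states a self-normalized normal limit for ridge-penalized GEL, with a general divergence and $d>n$.

### 1.2 Calibration without a model for the coordinates

Our purpose is to correct and strengthen that theorem. Proposition 2.1 shows that it does not hold in the stated generality. Theorem 2.1 gives a new standardization, with a rate of convergence. It requires equivalence of moments and one of two conditions on the penalty and the divergence. It allows an effective dimension of order $n$, where the dual likelihood is no longer close to a quadratic form. Corollary 2.1 recovers the standardization of [13] for small effective dimensions. We know of no earlier result of this kind for a non-quadratic divergence, an effective dimension of order $n$ and coordinates without a structural model.

Several ingredients are borrowed. Removing the effect of an observation on itself is the principle behind the tests of Chen and Qin (2010) [8], Mikusheva and Sun (2022) [18] and Dovì et al. [9]. We compare fits by the leave-one-out method of El Karoui (2018) [10]. The first term of our centering is the approximate leave-one-out correction of Rahnama Rad and Maleki (2020) [22]. We also use a dyadic argument of Bousquet et al. (2020) [4], and Stein's method with a smoothing recursion in the style of Bolthausen (1984) [2]. Related fluctuation results in proportional dimension concern linear functionals of M-estimators (Louart (2026) [17]) and the variance of cross-validation [25].

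## 2 Generalized empirical likelihood with a ridge penalty

### 2.1 A brief overview of the penalized dual likelihood

Let $V_i=g(Z_i,\theta)\in\mathbb R^d$, $i=1,\dots,n$, be i.i.d. estimating functions evaluated at the true parameter. Thus $\mathbb EV_1=0$, and we set $\Sigma=\mathbb EV_1V_1^\top\neq0$. Given a convex function $\varphi$ and a penalty $\rho>0$, put $\psi(x)=x+\varphi(x)$ and

$$\gamma_n^*=\sup_{\lambda\in\mathbb R^d}\Big\{-\frac1n\sum_{i=1}^n\psi(\lambda^\top V_i)-\frac\rho2|\lambda|^2\Big\}.\tag{1}$$

The maximizer is denoted by $\lambda_n^*$. The dimension, the penalty and the law of $V_1$ may depend on $n$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms.

Let $\mu_j$ be the eigenvalues of $S_n^2=n^{-1}\sum_iV_iV_i^\top$, and let $\pi_j$ be those of $\Sigma(\Sigma+\rho I)^{-1}$. The effective dimensions and the effective rank are

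$$\hat d_m=\sum_j\Big(\frac{\mu_j}{\mu_j+\rho}\Big)^m,\qquad d_m=\sum_j\pi_j^m\quad(m=1,2),\qquad r=\frac{d_2}{\max_j\pi_j^2}.$$

For $\Sigma$ positive definite with bounded norm, $d>n$ and $\hat d_2\to\infty$, Theorem 2.2 of [13] asserts that

$$\frac{2n\gamma_n^*-\hat d_1}{\sqrt{2\hat d_2}}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).\tag{2}$$

We have restored the factor $n$, which appears in the proof there but not in the statement. The following example shows that further conditions are needed.

**Proposition 2.1.** *Let $\varphi(x)=x^2/2$, $\rho=1$ and $d=n+1$. Let $\mathbb P$ be the law of $V=(\xi,\mathbf 1_{\{\xi=-1\}}\zeta)$, where $\xi$ is a uniform sign and $\zeta\sim\mathcal N(0,I_n)$ is independent of $\xi$. Let $\mathbb Q$ be the law of $V$ multiplied by an independent uniform sign. Both laws are centered, with covariance $\operatorname{diag}(1,\frac12I_n)$.*

*Under $\mathbb P$, both $\hat d_2$ and the left side of (2) tend to $+\infty$ in probability. Moreover, no functions $m_n$ satisfy $(2n\gamma_n^*-m_n(S_n^2))/n\to0$ in probability under both laws.*

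### 2.2 A general set of assumptions

The function $\varphi$ and the constants below do not depend on $n$.

**A1** $\varphi$ is convex, lower semicontinuous and of class $C^4$ near $0$, with $\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)=1$.

**A2** (moment equivalence) For each $p\ge2$ there is $K_p$ such that $\|x^\top V_1\|_{L^p}\le K_p\|x^\top V_1\|_{L^2}$ for all $x\in\mathbb R^d$.

**A3** One of the following two conditions holds.

- **(a)** For some $\eta>0$, we have $d_1\le n^{1-\eta}$ and $\rho\ge n^{-1/\eta}\|\Sigma\|$.
- **(b)** We have $\|\Sigma\|+\operatorname{tr}\Sigma/n\le n^{o(1)}\rho$, the function $\varphi$ is $C^4$ on the interior $J$ of its domain, and one of the following holds.
  - **(b1)** $J=\mathbb R$, and $\varphi^{(j)}$ is bounded for $j=2,3,4$.
  - **(b2)** $|\varphi'|\to\infty$ at each finite endpoint of $J$, and $|\varphi^{(j)}|\le K(1+|\varphi'|)^K$ on $J$ for $j=2,3,4$ and some $K$. In addition, $\mathbb P(|V_1|^2\le n^{-\varepsilon}\operatorname{tr}\Sigma)=O(n^{-2})$ for every $\varepsilon>0$.

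Table 1 in Appendix 1 checks the conditions on $\varphi$ for the usual divergences. The example of Proposition 2.1 satisfies **A1**–**A3**, with $r$ of order $n$.

### 2.3 Standardizing the dual likelihood in large dimension

From the solution of (1), compute $u_i=\lambda_n^{*\top}V_i$, $w_i=1+\varphi'(u_i)$, $h_i=\varphi''(u_i)$ and

$$P_{ij}=V_i^\top\Big(\sum_{l=1}^nh_lV_lV_l^\top+n\rho I\Big)^{-1}V_j,\qquad c_i=\frac1{1-h_iP_{ii}}.$$

We replace $\hat d_1$ and $2\hat d_2$ by

$$\hat m_n=\sum_iw_ic_iP_{ii}+\sum_i\big[u_i\varphi'(u_i)-2\varphi(u_i)\big]-\frac12\sum_{i\ne j}w_i^2c_i^3\,\varphi'''(u_j)P_{ij}^3,\tag{3}$$

$$\hat\sigma_n^2=\sum_i(u_i+w_ic_iP_{ii})^2+\sum_{i\ne j}w_iw_jc_i^2c_j^2P_{ij}^2.\tag{4}$$

Sums over $i\ne j$ run over ordered pairs. Set $T_n=(2n\gamma_n^*-\hat m_n)/\hat\sigma_n$, with $T_n=0$ if these quantities are undefined or $\hat\sigma_n^2\le0$.

**Theorem 2.1.** *Under **A1**–**A3**, for every $\varepsilon>0$,*

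$$\sup_{z\in\mathbb R}\big|\mathbb P(T_n\le z)-\Phi(z)\big|=O\Big(n^\varepsilon\big(r^{-1/2}+n^{-1/2}\big)\Big),$$

*where $\Phi$ is the standard normal distribution function. In particular, $T_n\xrightarrow{\mathcal D}\mathcal N(0,1)$ whenever $r$ exceeds a fixed positive power of $n$.*

No lower bound on the variance is assumed, since it is derived in the proof. For comparison, $r^{-1/2}$ is the order of the error made when a $\chi^2$ law with $r$ degrees of freedom is replaced by a normal law.

The centering has a simple interpretation. Up to a negligible error, $2n\gamma_n^*-\hat m_n$ equals $-\sum_iV_i^\top\lambda_n^{*(i)}$, where $\lambda_n^{*(i)}$ is fitted without observation $i$. Each term of this sum has conditional mean zero given the other observations, whatever the skewness of the data. The terms are correlated, and the second sum in (4) accounts for their covariances.

For small effective dimensions, the new standardization reduces to that of [13].

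**Corollary 2.1.** *Assume **A1**, **A2** and **A3**(a), and let $\bar V_n=n^{-1}\sum_iV_i$. For every $\varepsilon>0$,*

$$\big|(\Sigma+\rho I)^{1/2}\big(\lambda_n^*+(S_n^2+\rho I)^{-1}\bar V_n\big)\big|=O_{\mathbb P}(n^{\varepsilon-1}d_1).$$

*If moreover $d_2\ge n^\eta$ and $d_1^3\le n^{1-\eta}d_2$, then $\hat m_n=\hat d_1+o_{\mathbb P}(\sqrt{d_2})$, $\hat\sigma_n^2/(2\hat d_2)\to1$ in probability, and (2) holds.*

## 3 Application to confidence regions

**Coverage** Under **A1**–**A3** at the true parameter, the region $\{\theta:T_n(\theta)\le\Phi^{-1}(1-\alpha)\}$ has coverage $1-\alpha$ up to the error in Theorem 2.1. Evaluating $T_n(\theta)$ takes one convex optimization and one matrix inversion.

Suppose in addition that the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$, so that $r$ is of order $d$. In case (b), with $d\ge n$ and $\rho\ge d/n$, the coverage error is $O(n^{-1/2+\varepsilon})$ however large $d$ is. In case (a), with $d\le n^{1-\eta}$, it is $O(n^\varepsilon d^{-1/2})$, and $\rho$ may be any fixed negative power of $n$.

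**Examples** Assumption **A2** holds for:

- linear images of independent standardized variables with uniformly bounded moments of each order;
- centered log-concave laws;
- centered polynomial features of bounded degree in independent Gaussian variables or uniform signs;
- centered finite mixtures of translates of these laws, with weights bounded below.

**Limitations** The theorem does not cover heavy tails, very rare binary features such as those of the tagging experiment in [13], or a data-dependent penalty. When $d_1$ is of order $n$ or more, it excludes penalties below the threshold in (b). We make no claim about power, or about $\gamma_n^*$ with a deterministic centering.

## Appendix

### Appendix 1: The usual divergences

| Divergence | $\varphi(u)$ | $w=1+\varphi'(u)$ | $\varphi''$ | $\varphi'''$ | $\varphi^{(4)}$ | Case of **A3**(b) |
|---|---|---|---|---|---|---|
| $\chi^2$ | $u^2/2$ | $1+u$ | $1$ | $0$ | $0$ | (b1) |
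| Relative entropy | $e^u-1-u$ | $e^u$ | $w$ | $w$ | $w$ | (b2) |
| Kullback | $-\log(1-u)-u$ | $(1-u)^{-1}$ | $w^2$ | $2w^3$ | $6w^4$ | (b2) |
| Hellinger | $u^2/(2-u)$ | $4(2-u)^{-2}$ | $w^{3/2}$ | $\frac32w^2$ | $3w^{5/2}$ | (b2) |

Table 1: Weights and derivatives entering (3), (4) and **A3**.

### Appendix 2: Proofs

#### Notation and preliminary lemmas

We use a moment version of the stochastic domination notation of random matrix theory. For deterministic $y>0$, we write $Y\prec y$ or $Y=O_\prec(y)$ if, for all $p\ge2$ and $\varepsilon>0$, we have $\||Y|\|_{L^p}\le n^\varepsilon y$ for large $n$, uniformly in the indices on which $Y$ depends. Such bounds can be added and multiplied. They are preserved by conditional expectations and by maxima over polynomially many indices. They imply that $\{|Y|>n^\varepsilon y\}$ is *negligible*, meaning that its probability decays faster than any power of $n$.

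For $p\geq 2$, Burkholder's inequality gives $\|\sum D_i\|_{L^p}^2\le K'_p\sum\|D_i\|_{L^p}^2$ for martingale differences $D_i$. Hence, if $Y$ is a function of $m$ independent variables and $Y_i$ does not depend on the $i$th one,

$$Y-Y_i\prec y\ \text{ for all }i\quad\Longrightarrow\quad Y-\mathbb EY\prec\sqrt m\,y.\tag{5}$$

The same holds when $\mathbb E$ integrates only $m$ out of a larger family of independent variables.

We normalize the problem by setting

$$v_i=[n(\Sigma+\rho I)]^{-1/2}V_i,\qquad C=\mathbb Ev_1v_1^\top,\qquad R=I-nC=\rho(\Sigma+\rho I)^{-1}.$$

Then $n\gamma_n^*=-\min L$, where $L(x)=\sum_i\psi(x^\top v_i)+\frac12x^\top Rx$. From now on $\lambda=[n(\Sigma+\rho I)]^{1/2}\lambda_n^*$ denotes the minimizer of $L$. We have $u_i=\lambda^\top v_i$ and $P_{ij}=v_i^\top H^{-1}v_j$, with $H=R+\sum_ih_iv_iv_i^\top$.

Let $\mathbf V$ be the matrix with rows $v_i^\top$, let $S=\sum_iv_i$, and put

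$$k=\operatorname{tr}C=\frac{d_1}n,\quad\delta^2=\operatorname{tr}C^2=\frac{d_2}{n^2},\quad s=\sqrt n\,\delta,\quad\nu=n\|C\|\le1,$$

$$e_n=r^{-1/2}+n^{-1/2}=\frac{\nu+s}{\sqrt n\,s}.$$

By **A3**, $s^2\le k\prec1$. In case (b) we also have $\|R^{-1}\|\prec1$.

Write $|x|_C=|C^{1/2}x|$, so that $|x|_C\le|x|/\sqrt n$. If a vector $x$ and a matrix $B$ are independent of $v_i$, then **A2** and Minkowski's inequality give

$$\|x^\top v_i\|_{L^p}\le K_p\big\||x|_C\big\|_{L^p},\qquad\big\||Bv_i|\big\|_{L^p}\le K_p\big\|\operatorname{tr}(BCB^\top)^{1/2}\big\|_{L^p}.\tag{6}$$

The first lemma is a moment version of the inequality of [4], proved by the same method.

**Lemma 1.** *Let $g_j$, $j\in\mathcal I\subset\{1,\dots,n\}$, be functions of the sample with $\mathbb E[g_j\mid v_l,\,l\ne j]=0$ and $g_j\prec y/\sqrt n$. Suppose that for each $l\in\mathcal I\setminus\{j\}$ there is $g_{jl}$, not depending on $v_l$, with $g_j-g_{jl}\prec y/n$. Then $\sum_jg_j\prec y$.*

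*Proof.* For $0\le m\le m^*=\lceil\log_2n\rceil$, cut $\mathcal I$ into consecutive blocks of length $2^m$, the last one possibly shorter. Obtain $g_j^m$ from $g_j$ by integrating out the other variables in the block of $j$. Then $g_j^0=g_j$, and (5) gives $g_j^m-g_j^{m+1}\prec2^{m/2}y/n$.

Within a block of level $m$, these differences are independent and centered given the variables outside the block. Their sum over the block is therefore $O_\prec(2^my/n)$, and their sum over $\mathcal I$ is $O_\prec(y)$. The $g_j^{m^*}$ are also conditionally independent and centered, so their sum is $O_\prec(y)$. It remains to add the $O(\log n)$ levels. ∎

**Lemma 2.** *We have $|v_i|^2\prec k$, $|v_i|_C\prec\delta$, $|S|\prec\sqrt{nk}$, and*

$$\|\mathbf V^\top\mathbf V-nC\|\prec\sqrt k,\qquad\|\mathbf V\|\prec1,\qquad\|\mathbf VC^{1/2}\|\prec(\nu+s)/\sqrt n.$$

*Proof.* The first two bounds follow from (6). The third follows from Burkholder's inequality in each coordinate and Minkowski's inequality.

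For the others we use Rudelson's inequality [23], applied in the span of the vectors. For fixed $x_1,\dots,x_n$, independent uniform signs $\epsilon_i$ and an absolute constant $K_0$,

$$\Big(\mathbb E\Big\|\sum_i\epsilon_ix_ix_i^\top\Big\|^p\Big)^{1/p}\le K_0\sqrt{p+\log n}\,\max_i|x_i|\,\Big\|\sum_ix_ix_i^\top\Big\|^{1/2}.$$

Now let the $x_i$ be i.i.d. with $|x_i|^2\prec b$. Put $b'=n\|\mathbb Ex_1x_1^\top\|$ and $Y=\|\sum_i(x_ix_i^\top-\mathbb Ex_ix_i^\top)\|$. Symmetrization gives $\|Y\|_{L^p}\le n^{o(1)}\sqrt b\,(\|Y\|_{L^p}+b')^{1/2}$, so $Y\prec b+\sqrt{bb'}$. Apply this to $x_i=v_i$, with $(b,b')=(k,\nu)$, and to $x_i=C^{1/2}v_i$, with $(b,b')=(s^2/n,\nu^2/n)$. ∎

A superscript $(i)$ or $(ij)$ marks a quantity computed without the indicated observations, with $R$ and $\psi$ unchanged. We set

$$\Delta_iY=Y-Y^{(i)},\qquad X_i=-v_i^\top\lambda^{(i)},\qquad U=\sum_iX_i.$$

#### Reduction to a regular divergence

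Let $h_0=1/2$ in case (a) and $h_0=0$ in case (b). A function $\psi$, possibly depending on $n$, is called *regular* if it is $C^4$ on $\mathbb R$, if $\psi(0)=0$ and $\psi'(0)=\psi''(0)=1$, and if

$$h_0\le\psi''\le M,\qquad|\psi'''|\le M,\qquad|\psi^{(4)}|\le M,\qquad\text{for some }M=n^{o(1)}.$$

We claim that replacing $\psi$ by a suitable regular $\tilde\psi$ changes $T_n$ only on an event of probability $O(n^{-1/2})$. In case (b1) no change is needed. For the other cases, fix a smooth function $\kappa:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

*Case (a).* Take $\tilde\psi''(x)=1+(\psi''(x)-1)\kappa(x/x_1)$, with $x_1>0$ small and fixed. Lemma 4 below, applied to $\tilde\psi$, gives $\max_i|u_i|\prec\sqrt k\le n^{-\eta/2}$. Outside a negligible event, the minimizer for $\tilde\psi$ thus has all its $u_i$ in $(-x_1,x_1)$, where $\tilde\psi=\psi$. By convexity it is also the minimizer for $\psi$.

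*Case (b2).* We first bound the weights of the original problem. Since $|\varphi'|$ blows up at finite endpoints, all fitted values lie in $J$ and the first-order conditions hold. Fix $i$. Multiplying $\nabla L^{(i)}(\lambda^{(i)})=0$ by $\lambda^{(i)}$ gives

$$\lambda^{(i)\top}R\lambda^{(i)}+\sum_{j\ne i}u_j^{(i)}\varphi'(u_j^{(i)})=-\lambda^{(i)\top}S^{(i)}.$$

All terms on the left are nonnegative. Hence $|\lambda^{(i)}|\prec\sqrt{nk}$, the sum is $O_\prec(nk)$, and $X_i\prec\sqrt k$ by (6).

Choose $x_0>0$ with $|\varphi'|\le1$ on $[-x_0,x_0]$, and fix $0<\varepsilon<1/(2K+2)$. Call $j\neq i$ *heavy* if $|\varphi'(u_j^{(i)})|>n^\varepsilon$. Each heavy index contributes at least $x_0n^\varepsilon$ to the sum, so there are $O_\prec(n^{1-\varepsilon}k)$ of them.

Let $\Pi$ be the orthogonal projection onto the span of the heavy $v_j$, and put $y=(I-\Pi)v_i$. As $\Pi$ is independent of $v_i$, (6) gives $|\Pi v_i|^2\prec n^{-\varepsilon}k$ and $v_j^\top y\prec\sqrt{k/n}$ for $j\ne i$. Also $|v_i|^2\ge n^{-o(1)}k|V_i|^2/\operatorname{tr}\Sigma$. Thus, with probability $1-O(1/n)$, for all $i$,

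$$|y|^2\ge n^{-\varepsilon/2}k,\qquad|X_i|\le n^{\varepsilon/4}\sqrt k,\qquad\max_{j\ne i}|v_j^\top y|\le n^{\varepsilon/4}\sqrt{k/n}.$$

On this event, the point $\lambda'=\lambda^{(i)}+X_iy/|y|^2$ satisfies $v_i^\top\lambda'=0$ and $|\lambda'-\lambda^{(i)}|\le n^{\varepsilon/2}$. Moving from $\lambda^{(i)}$ to $\lambda'$ leaves the heavy fitted values unchanged, and moves the others by at most $n^{\varepsilon-1/2}$.

As long as $|\varphi'|\le n^\varepsilon+1$, we have $\varphi''=O(n^{K\varepsilon})$. Since $(K+1)\varepsilon<1/2$, the moving values stay in $J$ and keep this property. Taylor's formula gives $L^{(i)}(\lambda')-L^{(i)}(\lambda^{(i)})=O(n^{(K+2)\varepsilon})$.

On the other hand, $\nabla L^{(i)}(\lambda)=-w_iv_i$, so convexity yields

$$L^{(i)}(\lambda')\ge L^{(i)}(\lambda)+w_iu_i\ge L^{(i)}(\lambda^{(i)})+w_iu_i.$$

If $|w_i|>2$, then $w_iu_i\ge x_0|w_i|$. Therefore $\max_i|w_i|=O(n^{(K+2)\varepsilon})$ with probability $1-O(1/n)$. Letting $\varepsilon$ decrease slowly, we find $2\le M_0=n^{o(1)}$ such that $\mathbb P(\max_i|w_i|>M_0)\le n^{-1/2}$ for large $n$.

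Take $\tilde\psi''=\psi''\kappa(\psi'/M_0)$ on $J$ and $\tilde\psi''=0$ elsewhere. By (b2), $\tilde\psi$ is regular. It agrees with $\psi$, together with its derivatives, on $\{|\psi'|\le M_0\}$. The claim follows.

*From now on $\psi$ is regular.*

#### Deleting one observation

Call a matrix $A=R+\sum_it_iv_iv_i^\top$ *admissible* if all $t_i\in[0,M]$, and $t_i\ge h_0$ for all but at most four indices. The Hessians used below, and their averages along segments, are admissible.

**Lemma 3.** *With suprema taken over admissible matrices,*

$$\sup_A(\|A\|+\|A^{-1}\|)\prec1,\qquad\sup_A\|C^{1/2}A^{-1}\mathbf V^\top\|\prec\frac{\nu+s}{\sqrt n},\qquad\sup_A|A^{-1}v_j|_C\prec\delta.$$

*Proof.* Lemma 2 bounds $\|A\|$. In case (b), the inequality $A\succeq R$ bounds the inverse. In case (a),

$$A\succeq\tfrac12\big(R+\mathbf V^\top\mathbf V-4\max_i|v_i|^2I\big)\succeq I/4$$

outside a negligible event, and $\|A^{-1}\|\le1+n^{1/\eta}$ always. This proves the first bound.

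The second bound is immediate if $\nu>1/2$. Otherwise $\|R^{-1}\|\le2$. With $D=\operatorname{diag}(t_i)$ we have $A^{-1}\mathbf V^\top=R^{-1}\mathbf V^\top(I-D\mathbf VA^{-1}\mathbf V^\top)$. Since $R$ commutes with $C$, Lemma 2 applies.

For the third bound, write $Av_j=(1+t_j|v_j|^2)v_j+e$, where $e=\sum_{l\ne j}t_l(v_l^\top v_j)v_l-nCv_j$. By (6), $v_l^\top v_j\prec\delta$, so $\sup_A|e|\prec s$. Finally, $|A^{-1}v_j|_C\le|v_j|_C+|A^{-1}e|/\sqrt n$. ∎

Put $H_{-i}=H-h_iv_iv_i^\top$ and

$$z_i=(H^{(i)})^{-1}v_i,\qquad y_i=H_{-i}^{-1}v_i.$$

The Sherman–Morrison formula gives $y_i=c_iH^{-1}v_i$ and $c_i=1+h_iv_i^\top y_i$. Hence $1\le c_i\prec1$.

**Lemma 4.** *For $i\ne j$, the following bounds hold, also when one or two observations have been removed beforehand.*

1. *$|\lambda|_C\prec\sqrt k$, $u_i\prec\sqrt k$ and $w_i\prec1$. Moreover, $w_i=\beta_i\psi'(-X_i)$ with $1\le1/\beta_i\prec1$.*
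2. *$|\Delta_i\lambda+w_iz_i|+|y_i-z_i|\prec s\delta$.*
3. *Each of $v_j^\top z_i$, $|\Delta_i\lambda|_C$, $\Delta_iu_j$, $P_{ij}$ and $\Delta_i(w_jc_j)$ is $O_\prec(\delta)$.*
4. *$|\Delta_i\Delta_j\lambda|\prec\delta$.*

*Proof.* Since $\nabla L(0)=S$, we have $\lambda=-A^{-1}S$ for an admissible $A$. Thus $|\lambda|_C\prec\sqrt k$. The same holds for $\lambda^{(i)}$, so $X_i\prec\sqrt k$.

Since $\nabla L^{(i)}(\lambda)=-w_iv_i$, we have $\Delta_i\lambda=-w_iA^{-1}v_i$ for another admissible $A$. Hence $u_i+X_i=-w_iv_i^\top A^{-1}v_i$. If $\bar h$ is the average of $\psi''$ between $-X_i$ and $u_i$, this gives

$$w_i(1+\bar h\,v_i^\top A^{-1}v_i)=\psi'(-X_i).$$

Part 1 follows.

The vector $(H^{(i)})^{-1}v_j$ is independent of $v_i$, so Lemma 3 and (6) give $v_j^\top z_i\prec\delta$. The function $x\mapsto L^{(i)}(x)+w_iv_i^\top x$ is minimized at $\lambda$. Its gradient at $\lambda^{(i)}-w_iz_i$ has the form $\sum_{j\ne i}q_jv_j$, with $|q_j|\le Mw_i^2(v_j^\top z_i)^2$. This gradient has norm $O_\prec(\sqrt n\delta^2)=O_\prec(s\delta)$. By Lemma 3, $|\Delta_i\lambda+w_iz_i|\prec s\delta$. The bounds on $|\Delta_i\lambda|_C$ and $\Delta_iu_j$ follow.

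Next, the matrix $E=H_{-i}-H^{(i)}=\sum_{j\ne i}(\Delta_ih_j)v_jv_j^\top$ satisfies $\|E\|\prec\delta$ and $|Ez_i|\prec\sqrt n\delta^2$. Since $y_i-z_i=-H_{-i}^{-1}Ez_i$, part 2 is proved. It also gives $c_iP_{ij}=v_j^\top y_i\prec\delta$.

Finally,

$$\Delta_i(H^{-1}v_j)=-H^{-1}\big[h_i(v_j^\top z_i)v_i+E(H^{(i)})^{-1}v_j\big]\prec\delta.$$

Hence $\Delta_iP_{jj}\prec\delta$ and $\Delta_ic_j=c_jc_j^{(i)}\Delta_i(h_jP_{jj})\prec\delta$, which completes part 3. By part 2, $\Delta_j\lambda=-w_jc_jH^{-1}v_j+O_\prec(s\delta)$, both with and without observation $i$. Subtracting the two expansions proves part 4. ∎

#### The statistic as a leave-one-out sum

Define the deterministic scale $a=s+\mathbb E|\lambda|_C$, so that $s\le a\prec1$. Lemma 4 and (5) give $|\lambda|_C\prec a$. The same bound holds after one or two deletions, and therefore

$$X_i\prec a,\qquad X_i^{(j)}\prec a.\tag{7}$$

Put $\tilde X_i=-u_i-w_ic_iP_{ii}$.

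**Lemma 5.** *We have $X_i-\tilde X_i\prec s^2\delta$ and $2n\gamma_n^*-\hat m_n=U+O_\prec(s^4)$.*

*Proof.* Fix $i$. For $j\neq i$, let $t_j=u_j^{(i)}-u_j$ and $q_j=\psi'(u_j+t_j)-w_j-h_jt_j$. Subtracting the first-order conditions of the two fits gives

$$H_{-i}(\lambda^{(i)}-\lambda)=w_iv_i-\sum_{j\ne i}q_jv_j.$$

Taking the scalar product with $y_i$, we obtain $X_i=\tilde X_i+c_i\sum_{j\ne i}q_jP_{ij}$.

By Lemma 4, $q_j=\frac12\psi'''(u_j)t_j^2+O_\prec(\delta^3)$. The same lemma gives $t_j=w_ic_iP_{ij}+t_j'$, where the vector $t'$ has Euclidean norm $O_\prec(s\delta)$. Thus $\sum_j|t_j'|\prec s^2$. As $t_j$ and $P_{ij}$ are $O_\prec(\delta)$,

$$X_i=\tilde X_i+\frac12w_i^2c_i^3\sum_{j\ne i}\psi'''(u_j)P_{ij}^3+O_\prec(s^4/n).\tag{8}$$

This proves the first claim. The first-order condition also gives $\lambda^\top R\lambda=-\sum_iu_iw_i$, so

$$2n\gamma_n^*=-\sum_iu_i+\sum_i\big[u_i\varphi'(u_i)-2\varphi(u_i)\big].$$

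Summing (8) over $i$ and comparing with (3) proves the second claim. ∎

We now introduce

$$Y_i=U-U^{(i)}=X_i+\sum_{j\ne i}\Delta_iX_j,\qquad B_j=\sum_{i\ne j}X_i^{(j)}\Delta_iX_j,$$

$$\Gamma=\sum_iX_i^2+\sum_{i\ne j}\Delta_jX_i\,\Delta_iX_j,\qquad\sigma^2=\mathbb E\Gamma.$$

Writing $X_i=X_i^{(j)}+\Delta_jX_i$ shows that

$$\sum_iX_iY_i=\Gamma+\sum_jB_j.\tag{9}$$

**Lemma 6.** *Both $X_j$ and $B_j$ have conditional mean zero given $(v_l)_{l\ne j}$. Moreover, $Y_i\prec a$, $B_j\prec a(\nu+s)$ and $\mathbb EU^2=\sigma^2$.*

*Proof.* Let $b=\sum_iX_i\Delta_i\lambda$. Then $B_j=-v_j^\top b^{(j)}$, and both conditional means vanish because $\mathbb Ev_j=0$. By Lemma 4 and (7),

$$b=-H^{-1}\sum_iX_iw_ic_iv_i+O_\prec(nas\delta).$$

Lemma 3 gives $|b|_C\prec a(\nu+s)+as^2$. The same holds for $b^{(j)}$, and (6) bounds $B_j$.

Now fix $i$ and let $g_j=\Delta_iX_j=-v_j^\top\Delta_i\lambda^{(j)}$ for $j\ne i$. These variables are conditionally centered. Lemma 4 and (6) give $g_j\prec s/\sqrt n$ and, for $l\notin\{i,j\}$, $\Delta_lg_j\prec s/n$. By Lemma 1, $\sum_jg_j\prec s$, so $Y_i\prec a$.

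Finally, $\mathbb E[X_iU^{(i)}]=0$. Hence $\mathbb EU^2=\sum_i\mathbb E[X_iY_i]=\sigma^2$ by (9). ∎

#### Control of the variance

**Lemma 7.** *Both $\Gamma-\sigma^2$ and $\hat\sigma_n^2-\sigma^2$ are $O_\prec(na^2e_n)$.*

*Proof.* We first compare $\Gamma$ with $\hat\sigma_n^2$. Apply part 2 of Lemma 4 to the sample without $i$. The remainder is independent of $v_i$, so (6) and part 3 give

$$\Delta_jX_i=w_j^{(i)}c_j^{(i)}v_j^\top z_i+O_\prec(\delta^2)=w_jc_jv_j^\top z_i+O_\prec(\delta^2).$$

Also $\sum_{j\ne i}(v_j^\top z_i-c_iP_{ij})^2\le|\mathbf V(z_i-y_i)|^2\prec s^2\delta^2$.

Consider the two matrices with zero diagonal and off-diagonal entries $\Delta_jX_i$ and $c_iP_{ij}c_jw_j$. By the above, they differ by $O_\prec(s^2)$ in Frobenius norm, and each has Frobenius norm $O_\prec(\sqrt ns)$. The traces of their squares thus differ by $O_\prec(\sqrt ns^3)$. With Lemma 5 and (7), this gives

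$$\Gamma-\hat\sigma_n^2\prec\sqrt n\,a^2.\tag{10}$$

Since $\sqrt n\,a(\nu+a)\le na^2e_n$, by (5) and (10) it is enough to prove

$$\Delta_l\hat\sigma_n^2\prec a(\nu+a).\tag{11}$$

Fix $l$, and let $\mathbf V_0$ be $\mathbf V$ without row $l$. For $x=(x_j)_{j\ne l}$ and $t\in[0,M]$, set

$$\mathsf P=\mathbf V_0\Big(R+\sum_{j\ne l}\psi''(x_j)v_jv_j^\top+tv_lv_l^\top\Big)^{-1}\mathbf V_0^\top,\qquad\mathsf c_j=\frac1{1-\psi''(x_j)\mathsf P_{jj}}.$$

Let $\mathsf P_0$ be the off-diagonal part of $\mathsf P$, and define

$$\Xi=\operatorname{diag}\big(x_j+\psi'(x_j)\mathsf c_j\mathsf P_{jj}\big),\qquad\Omega=\operatorname{diag}\big(\psi'(x_j)\mathsf c_j^2\big),$$

$$\Psi(x,t)=\operatorname{tr}\Xi^2+\operatorname{tr}(\Omega\mathsf P_0\Omega\mathsf P_0).$$

With $u=(u_j)_{j\ne l}$, we have $(\hat\sigma_n^2)^{(l)}=\Psi(u^{(l)},0)$. The terms of (4) containing the index $l$ sum to $O_\prec(a^2)$, so $\hat\sigma_n^2=\Psi(u,h_l)+O_\prec(a^2)$.

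The following bounds are uniform in $t\in[0,M]$ and in $x$ on the segment $[u^{(l)},u]$. By Lemmas 3 and 4, $\mathsf c_j\prec1$, and the operator norms of $\mathsf P,\mathsf P_0,\Xi,\Omega$ are $O_\prec(1)$. The $j$th entries of $\Xi$ and $\Omega$ are functions of $(x_j,\mathsf P_{jj})$ whose first and second partial derivatives are $O_\prec(1)$.

*Variation in $t$.* At $x=u$ we have $\partial_t\mathsf P=-pp^\top$, where $p=\mathbf V_0y_l/(1+tv_l^\top y_l)$ and $|p|^2\prec s^2$. So $\partial_t\mathsf P_0$, $\partial_t\Xi$ and $\partial_t\Omega$ have trace norm $O_\prec(s^2)$. Consequently $\Psi(u,h_l)-\Psi(u,0)\prec s^2$.

*Variation in $x$.* Let dots denote derivatives along a unit vector $e$. With $D_1=\operatorname{diag}(\psi'''(x_j)e_j)$ and $D_2=\operatorname{diag}(\psi^{(4)}(x_j)e_j^2)$,

$$\dot{\mathsf P}=-\mathsf PD_1\mathsf P,\qquad\ddot{\mathsf P}=2\mathsf PD_1\mathsf PD_1\mathsf P-\mathsf PD_2\mathsf P.$$

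Uniformly in $e$, the first derivatives of $\mathsf P_0,\Xi,\Omega$ are therefore $O_\prec(1)$ in Frobenius norm, and their second derivatives are $O_\prec(1)$ in trace norm.

Each term of $\ddot\Psi$ contains either one second derivative or two first derivatives, so $\|\nabla_x^2\Psi\|\prec1$. Each term of $\dot\Psi$ contains one first derivative and an undifferentiated factor $\Xi$ or $\mathsf P_0$. At $(u^{(l)},0)$, Lemmas 4 and 5 for the sample without $l$, together with (7), give $\|\Xi\|_F+\|\mathsf P_0\|_F\prec\sqrt na$. Thus $G=\nabla_x\Psi(u^{(l)},0)$ satisfies $|G|\prec\sqrt na$.

The vector $G$ is independent of $v_l$. By (6) and Lemma 3,

$$G^\top\mathbf V_0z_l=v_l^\top(H^{(l)})^{-1}\mathbf V_0^\top G\prec a(\nu+s).$$

By Lemma 4, $|u-u^{(l)}+w_l\mathbf V_0z_l|\prec s\delta$ and $|u-u^{(l)}|\prec s$. Taylor's formula now gives

$$\Psi(u,0)-\Psi(u^{(l)},0)\prec a(\nu+s)+as^2+s^2,$$

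and (11) follows. ∎

**Lemma 8.** *We have $\sigma^2\ge n^{1-o(1)}a^2$.*

*Proof.* Let $\mathcal G$ be generated by $v_3,\dots,v_n$. Put

$$\lambda_0=\lambda^{(12)},\qquad H_0=H^{(12)},\qquad\vartheta=v_1^\top H_0^{-1}v_2,\qquad\alpha^2=\mathbb E|\lambda_0|_C^2.$$

There is a $\mathcal G$-measurable random function $\mathsf w$ such that $w_2^{(1)}=\mathsf w(v_2)$ and $w_1^{(2)}=\mathsf w(v_1)$. By Lemma 4 and (6), $\vartheta\prec\delta$ and $\Delta_2X_1=\mathsf w(v_2)\vartheta+O_\prec(\delta^2)$. The same holds with the indices exchanged. Also $\mathbb EX_1^2=\alpha^2+O_\prec(a\delta)$. By exchangeability,

$$\sigma^2=n\alpha^2+n(n-1)Q(\mathsf w)+O_\prec(\sqrt n\,a^2),\tag{12}$$

where, for a $\mathcal G$-measurable random function $f$,

$$Q(f)=\mathbb E\big[f(v_1)f(v_2)\vartheta^2\big]=\mathbb E\Big\|H_0^{-1/2}\,\mathbb E\big[f(v_1)v_1v_1^\top\mid\mathcal G\big]H_0^{-1/2}\Big\|_F^2.$$

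The second expression shows that $\sqrt Q$ is a seminorm, and that $Q(\mathbf 1_{\mathcal E}f)\le Q(f)$ for $\mathcal E\in\mathcal G$.

Take $\mathcal E=\{\|H_0\|\le n^\varepsilon,\ \|H_0^{-1}\|\le n^\varepsilon\}$, whose complement is negligible. On $\mathcal E$, the quantity $\mathbb E[\vartheta^2\mid\mathcal G]=\operatorname{tr}(CH_0^{-1}CH_0^{-1})$ lies between $n^{-2\varepsilon}\delta^2$ and $n^{2\varepsilon}\delta^2$. By (6), $\mathbb E[\vartheta^4\mid\mathcal G]^{1/2}\le K_4^4n^{2\varepsilon}\delta^2$ there.

Part 1 of Lemma 4 gives $\mathsf w(v)=\beta(v)\psi'(\lambda_0^\top v)$, with $0<\beta\le1$ and $1/\beta(v_1)\prec1$. In particular $|\mathsf w(v)-\beta(v)|\le M|\lambda_0^\top v|$. The conditional Cauchy–Schwarz inequality yields

$$Q\big(\mathbf 1_{\mathcal E}(\mathsf w-\beta)\big)\le K_4^4M^2n^{2\varepsilon}\alpha^2\delta^2.$$

The event $\{\min(\beta(v_1),\beta(v_2))<n^{-\varepsilon}\}$ is negligible and $\vartheta\prec\delta$. Hence $Q(\mathbf 1_{\mathcal E}\beta)\ge\frac12n^{-4\varepsilon}\delta^2$ for large $n$.

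Now $Q(\mathbf 1_{\mathcal E}\beta)\le2Q(\mathsf w)+2Q(\mathbf 1_{\mathcal E}(\mathsf w-\beta))$. Since $\varepsilon$ is arbitrary and $s\prec1$, we obtain $s^2\prec nQ(\mathsf w)+\alpha^2$. As $a\le s+\alpha+O_\prec(\delta)$, also $a^2\prec nQ(\mathsf w)+\alpha^2$. Inserting this into (12) proves the lemma. ∎

#### Proof of Theorem 2.1

Put $W=U/\sigma$ and $W_i=W-Y_i/\sigma$. Then $\mathbb EW^2=1$, and $W_i$ does not depend on $v_i$. Lemmas 6–8 give

$$\frac\Gamma{\sigma^2}-1\prec e_n,\qquad\bar Y:=\max_i\frac{|Y_i|}\sigma\prec n^{-1/2},\qquad N:=\frac1{\sigma^2}\sum_i\big(|X_iY_i|+|B_i|\big)\prec\sqrt n\,e_n.$$

Fix $\varepsilon>0$ and put $\tau=n^\varepsilon e_n$. Outside a negligible event, $\bar Y\le\tau$ and $N\bar Y\le\tau/4$.

Let $\ell$ be the continuous function equal to $1$ on $(-\infty,z]$, equal to $0$ on $[z+\tau,\infty)$, and affine in between. The Stein equation $f'(x)-xf(x)=\ell(x)-\int\ell\,\mathrm d\Phi$ has a solution with $|f|\le2$ and $|f'|\le2$ (see [5], Chapter 2). The equation then shows that, for $|t|\le\tau$,

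$$|f'(W+t)-f'(W)|\le|t|\Big(2+2|W|+\tau^{-1}\mathbf 1_{\{z-\tau\le W\le z+2\tau\}}\Big).\tag{13}$$

By Lemma 6, $\mathbb E[X_if(W_i)]=\mathbb E[B_if'(W_i)]=0$. Together with (9), this gives the identity

$$\begin{aligned}\mathbb E[Wf(W)-f'(W)]={}&\mathbb E\Big[\Big(\frac\Gamma{\sigma^2}-1\Big)f'(W)\Big]+\frac1{\sigma^2}\sum_i\mathbb E\big[B_i\{f'(W)-f'(W_i)\}\big]\\&+\frac1{\sigma^2}\sum_i\mathbb E\Big[X_iY_i\int_0^1\{f'(W-tY_i/\sigma)-f'(W)\}\,\mathrm dt\Big].\end{aligned}$$

Let $D=\sup_z|\mathbb P(W\le z)-\Phi(z)|$. The event in (13) has probability at most $3\tau+2D$. The negligible event contributes $O(n^{-1})$, because $f'$ is bounded and $N\prec\sqrt n$. Hence, uniformly in $z$,

$$\Big|\mathbb E\ell(W)-\int\ell\,\mathrm d\Phi\Big|\le O(\tau)+\frac14(3\tau+2D).$$

Removing the smoothing costs at most $\tau$. So $D\le O(\tau)+D/2$, that is, $D=O(\tau)$.

It remains to pass from $W$ to $T_n$, and we may assume $\tau\le1/2$. By Lemmas 5, 7 and 8, outside a negligible event,

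$$\Big|\frac{2n\gamma_n^*-\hat m_n}\sigma-W\Big|\le\tau,\qquad\Big|\frac{\hat\sigma_n}\sigma-1\Big|\le\tau.$$

Since $\sup_z|\Phi(z(1\pm\tau)\pm\tau)-\Phi(z)|=O(\tau)$, the theorem holds for regular $\psi$. The reduction to that case adds $O(n^{-1/2})$. ∎

#### Proof of Corollary 2.1

We may work with the regular function of case (a). Put $H_*=R+\mathbf V^\top\mathbf V$. We have $u_i\prec\sqrt k$ and $\psi''(0)=1$. By Lemma 2, the matrices $H_*$, $H$, $H_0$ and the averaged Hessian $A$ in $\lambda=-A^{-1}S$ are therefore all within $O_\prec(\sqrt k)$ of $I$ in operator norm. Hence $|\lambda+H_*^{-1}S|\prec\sqrt n\,k$. In the original coordinates, this is the first claim.

Next, $\hat d_1=\sum_iv_i^\top H_*^{-1}v_i$ and $w_ic_i=1+O_\prec(\sqrt k)$. So the first sum in (3) is $\hat d_1+O_\prec(nk^{3/2})$. The second sum is $O_\prec(nk^{3/2})$, because $|u\varphi'(u)-2\varphi(u)|\le M|u|^3$. The third is $O_\prec(n^2\delta^3)$, and $n^2\delta^3\le nk^{3/2}$. Under the additional assumptions,

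$$nk^{3/2}\le n^{-\eta/2}\sqrt{d_2},\qquad k^2\le n^{-\eta}s^2,\qquad r\ge d_2\ge n^\eta.$$

This proves the claim on $\hat m_n$.

In (12), we have $|\lambda_0+S^{(12)}|_C\prec k$ and $\mathbb E|S^{(12)}|_C^2=(n-2)\delta^2$. Hence $n\alpha^2\sim d_2$. Also $\mathsf w(v_1)=1+O_\prec(\sqrt k)$ and, by (6), $\vartheta=v_1^\top v_2+O_\prec(\sqrt k\,\delta)$. Hence $Q(\mathsf w)\sim\delta^2$ and $\sigma^2\sim2d_2$. By Lemmas 7 and 8, $\hat\sigma_n^2/(2d_2)\to1$ in probability.

Finally, $\hat d_2=\|H_*^{-1/2}\mathbf V^\top\mathbf VH_*^{-1/2}\|_F^2$, while $\|nC\|_F^2=d_2$ and

$$\mathbb E\|\mathbf V^\top\mathbf V-nC\|_F^2\le n\,\mathbb E|v_1|^4=O(nk^2)=o(d_2).$$

So $\hat d_2/d_2\to1$ in probability, and (2) follows from Theorem 2.1. ∎

#### Proof of Proposition 2.1

Here $P=I-(I+G)^{-1}$, where $G_{ij}=V_i^\top V_j/n$. We have $\hat d_m=\operatorname{tr}P^m\le n$ and $2n\gamma_n^*-\hat d_1=\sum_{i\ne j}P_{ij}$. Under $\mathbb Q$, sign symmetry shows that this sum has second moment $2\,\mathbb E\sum_{i\ne j}P_{ij}^2\le2n$.

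Under $\mathbb P$, write $G=G_0+\boldsymbol\xi\boldsymbol\xi^\top/n$, where $\boldsymbol\xi=(\xi_1,\dots,\xi_n)^\top$ and $G_0$ comes from the Gaussian coordinates. Let $B=(I+G_0)^{-1}$, so that $0\preceq B\preceq I$. The Sherman–Morrison formula gives

$$\sum_{i\ne j}P_{ij}=-\sum_{i\ne j}B_{ij}+\frac{(\mathbf 1^\top B\boldsymbol\xi)^2-|B\boldsymbol\xi|^2}{n+\boldsymbol\xi^\top B\boldsymbol\xi}.\tag{14}$$

By the symmetry of the $\zeta_i$, both $\sum_{i\ne j}B_{ij}$ and $\sum_{i\ne j}B_{ij}\xi_j$ have second moment at most $2n$. Since $B_{ii}=1$ whenever $\xi_i=1$,

$$\sum_iB_{ii}\xi_i=\sum_i\xi_i+\operatorname{tr}(I-B),\qquad\operatorname{tr}(I-B)\ge\frac{\operatorname{tr}G_0}{1+\|G_0\|}.$$

Now $\operatorname{tr}G_0/n\to1/2$ in probability. The norm of an $n\times n$ standard Gaussian matrix is $(2+o_{\mathbb P}(1))\sqrt n$, so $\|G_0\|\le5$ with probability tending to one. Thus $\operatorname{tr}(I-B)\ge n/13$ and $\mathbf 1^\top B\boldsymbol\xi\ge n/14$ with probability tending to one.

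The denominator in (14) is at most $2n$, and $|B\boldsymbol\xi|^2\le n$. Hence $2n\gamma_n^*-\hat d_1\ge n/400$ with probability tending to one. Also $n\ge\hat d_2\ge\hat d_1^2/n$ and $\hat d_1\ge\operatorname{tr}(I-B)$. This proves the first assertion.

Suppose that $(2n\gamma_n^*-m_n(S_n^2))/n\to0$ in probability under $\mathbb Q$. Then $(\hat d_1-m_n(S_n^2))/n\to0$ in probability under $\mathbb Q$. The matrix $S_n^2$ has the same law under $\mathbb P$ and $\mathbb Q$, so this also holds under $\mathbb P$. Therefore $(2n\gamma_n^*-m_n(S_n^2))/n$ does not tend to $0$ under $\mathbb P$. ∎
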